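# Errors Compound Twice in Specialist-to-Generalist Distillation: A Minimax Theory for Diffusion Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalist policy is often trained by fitting a small specialist in each environment and then imitating the specialists' rollouts. Cheng et al. (2026) analyze this pipeline for diffusion policies. They bound the number of expert demonstrations by the complexity $C_{\mathcal H}$ of the specialists, rather than the complexity $C_{\mathcal F}$ of the generalist. We determine the minimax risk in their data model, where $n$ demonstrations and $N$ rollout samples are independent state–action pairs. With effective horizon $H$, the normalized sub-optimality gap is, up to absolute constants,

$$\min\Big\{1,\ \sqrt{\frac{HC_{\mathcal H}}{n}}+\frac{H\min\{C_{\mathcal F},HC_{\mathcal H}\}}{n}+\frac{HC_{\mathcal F}}{n+N}\Big\}.$$

The middle term arises because the errors of one specialist compound a second time in another environment. As a result, unlimited rollouts save no demonstrations, up to constants, unless $C_{\mathcal F}\gg HC_{\mathcal H}$. We also show that score matching on rollouts can lose a further factor $\sqrt H$. A square-root minibatch loss attains the optimal rate, and with whole episodes as minibatches it removes the middle term.

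## 1 Introduction

Demonstrations are expensive in robot learning, while simulated rollouts are cheap. This suggests learning a light specialist for each environment and using the specialists to produce data for one large policy. For prediction with Bregman losses, Wegel et al. (2025) prove that such pseudo-labeling moves the cost of the large class onto unlabeled data.

Cheng et al. (2026) extend this theory to diffusion models and diffusion policies. Their Theorem 3.6, in its formal version B.9, bounds the sub-optimality gap divided by $H=(1-\gamma)^{-1}$ by an approximation term plus

$$\widetilde{\mathcal O}\Big(H\sqrt{C_{\mathcal H}/n}+H\sqrt{C_{\mathcal F}/N}\Big).\tag{1.1}$$

They conclude that the shift from expert states to rollout states leaves the sample efficiency of the pipeline intact. We ask:

> *How many demonstrations can the specialists' rollouts actually save?*

The answer depends on an effect that needs both several tasks and sequential decisions. An imperfect specialist visits states that its expert avoids, and labels them with its own actions. Another environment may need a different action at those states. The rollouts then contradict each other although the experts do not. Our contributions are as follows.

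- In Section 3.1, we find the minimax risk up to constants in all five parameters. The lower bound covers every choice of rollout policy and every training method. At constant accuracy the specialists need about $HC_{\mathcal H}$ demonstrations, while the generalist needs about $H\min\{C_{\mathcal F},HC_{\mathcal H}\}$. Up to logarithms, the $H^2C_{\mathcal H}$ barrier survives $HC_{\mathcal H}$ adaptive rounds of rollouts.
- In Section 3.2, we show that the first term of (1.1) cannot be improved for the procedure of Cheng et al., even for a convex class with negligible approximation error.
- In Section 3.3, we give an objective that attains the minimax rate. For diffusion policies it improves both terms of (1.1), without convexity and for all monotone scalarizations.

For $C_{\mathcal F}\ge HC_{\mathcal H}$ and unlimited rollouts, the demonstrations needed for a small normalized gap $\varepsilon$ are as follows.

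| Policy and training data | Demonstrations per environment |
|---|---|
| Each specialist in its own environment | $\Theta(HC_{\mathcal H}/\varepsilon^2)$ |
| Best generalist from rollout pairs | $\Theta(HC_{\mathcal H}/\varepsilon^2+H^2C_{\mathcal H}/\varepsilon)$ |
| Score matching on rollout pairs | $\Omega(H^2C_{\mathcal H}/\varepsilon^2)$ |
| Our generalist from whole episodes | $\mathcal O(HC_{\mathcal H}/\varepsilon^2)$ |

## 2 Preliminaries and Problem Setup

**Notations.** The Hellinger distance is given by $D^2(P,Q)=1-\int\sqrt{dP\,dQ}$. We set $\psi(x)=\min\{1,\sqrt x\}$ and $\operatorname{sign}(0)=1$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. The symbol $\widetilde{\mathcal O}$ also hides logarithms and the regularity constants of the diffusion model.

### 2.1 Environments and Sub-optimality

There are $K\ge2$ Markov decision processes with common state space, action space and discount $\gamma$. We assume that $H=(1-\gamma)^{-1}$ is an integer with $H\ge2$.

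An *episode* is a trajectory that is stopped independently with probability $1/H$ after each step. Its law under policy $\pi$ in environment $k$ is $\mathbb Q_k^\pi$. The law of its last state–action pair is the discounted visitation measure $\mathbb P_k^\pi$.

Let $\pi_k^*$ be the expert and $\mathbb P_k=\mathbb P_k^{\pi_k^*}$. We write $\|\cdot\|_k$ for the $L^2$ norm under the state marginal of $\mathbb P_k$. The per-state error of a policy is

$$\varepsilon_k(\pi)=\big\|D(\pi_k^*(\cdot|s),\pi(\cdot|s))\big\|_k .$$

For a reward $r$ with values in $[-1,1]$, the value is $V_k(\pi)=H\,\mathbb E_{\mathbb P_k^\pi}r$. Training does not use rewards, so guarantees such as (1.1) hold for all rewards at once. Accordingly, we measure performance by the normalized gap

$$\Delta_k(\pi)=\frac1{2H}\sup_{|r|\le1}\big(V_k(\pi_k^*)-V_k(\pi)\big)=\mathrm{TV}(\mathbb P_k,\mathbb P_k^\pi).$$

A *scalarization* is a monotone, subadditive, positively homogeneous map $\mathcal S:\mathbb R_+^K\to\mathbb R_+$. Examples are weighted sums, the maximum and $\ell_p$ norms.

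### 2.2 Diffusion Policies

Let $P_{k,t}(\cdot|s)$ be the law of $x_t=e^{-t}a+\sqrt{1-e^{-2t}}\,z$, where $a\sim\pi_k^*(\cdot|s)$ and $z\sim\mathcal N(0,I)$. Denote its score by $s_k^*$. A score function $f$ defines a policy $\pi_f$, which runs

$$dX_u=\big(X_u+2f(X_u,s,T-u)\big)du+\sqrt2\,dW_u,\qquad X_0\sim\mathcal N(0,I),\tag{2.1}$$

and plays $X_{T-T_0}$. We take $T\ge1$ and $0<T_0\le0.1$. With $t$ uniform on $[T_0,T]$, the denoising loss and the score error are

$$\ell(a,s,f)=\mathbb E_{t,z}\Big\|f(x_t,s,t)+\frac{z}{\sqrt{1-e^{-2t}}}\Big\|^2,\qquad L_k(f)=\mathbb E_{\mathbb P_k}\mathbb E_{t,z}\|(f-s_k^*)(x_t,s,t)\|^2 .$$

### 2.3 Two-Stage Learners

The learner knows specialist classes $\mathcal H_k$ and a generalist class $\mathcal F\supseteq\bigcup_k\mathcal H_k$, but not the environments. A *two-stage learner* is any randomized procedure of the following form.

1. It receives $n$ independent pairs from each $\mathbb P_k$, and then chooses a policy $\widehat\pi_k$ to deploy in each environment.
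2. It receives $N$ independent pairs from each $\mathbb P_k^{\widehat\pi_k}$, and returns one policy $\widehat\pi$ for all environments.

The deployed and returned policies are arbitrary Markov policies. For $N=\infty$ the learner receives the measures $\mathbb P_k^{\widehat\pi_k}$ themselves.

This is the data model of Cheng et al. (2026, Section 3.3). Their procedure minimizes the denoising loss over $\mathcal H_k$ in the first stage, and its scalarization over $\mathcal F$ in the second.

## 3 Main Results

All proofs are in Appendix A. To get rates without logarithms, we first consider finite classes of policies. Corollary 3.5 treats score classes with covering numbers.

**Assumption 3.1 (Realizability).** For every $k$, $\pi_k^*\in\mathcal H_k$. Moreover, some $\pi^\circ\in\mathcal F$ satisfies $\varepsilon_k^2(\pi^\circ)\le1/n$ for all $k$.

Thus the tasks are compatible, and one policy in $\mathcal F$ imitates all the experts.

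**Definition 3.1 (Minimax risk).** Let

$$\mathfrak R=\sup_{(\mathcal H_k),\mathcal F}\ \inf_{\text{learner}}\ \sup_{\text{instance}}\ \mathbb E\max_k\Delta_k(\widehat\pi).$$

Here the classes satisfy $\log|\mathcal H_k|\le C_{\mathcal H}$ and $\log|\mathcal F|\le C_{\mathcal F}$, the learner is two-stage, and the environments and experts satisfy Assumption 3.1.

### 3.1 Minimax Rate: Errors Compound Twice

**Theorem 3.1.** *Let $C_{\mathcal F}\ge C_{\mathcal H}\ge\max\{3,\log K\}$, $n\ge1$ and $0\le N\le\infty$. Then*

$$\mathfrak R\asymp\min\Big\{1,\ \sqrt{\frac{HC_{\mathcal H}}{n}}+\frac{H\min\{C_{\mathcal F},HC_{\mathcal H}\}}{n}+\frac{HC_{\mathcal F}}{n+N}\Big\}.\tag{3.1}$$

*The lower bound needs only two environments, one-dimensional states and actions, and classes of Gaussian policies. Its second and third terms hold for a fixed reward that is known to the learner.*

If $C_{\mathcal F}\le HC_{\mathcal H}$, the order of (3.1) is the same for $N=0$ and $N=\infty$. At constant accuracy the generalist then needs $n\asymp HC_{\mathcal F}$, so its full complexity is paid in demonstrations. If $C_{\mathcal F}$ is larger, rollouts help, but the generalist still needs $H$ times as many demonstrations as the specialists.

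The middle term has a simple cause. A specialist trained on $n$ pairs can fail in a fraction $\eta\approx HC_{\mathcal H}/n$ of its episodes. If it gets stuck when it fails, the states where it is stuck make up a fraction $\eta$ of its rollouts. Suppose that the other environment passes through these same states for one decisive step, in a fraction $H\eta$ of its episodes. Both environments then give these states the same visitation mass. The learner cannot tell which environment needs them, and a wrong guess costs $H\eta$.

**Remark 1.** The hard instances satisfy Assumptions 3.1–3.3 of Cheng et al., with regularity constants that are at most logarithmic in $nH$ (Appendix A.1). The case $N=\infty$ also covers the population limit of any average of per-step losses over whole episodes, since that limit depends only on the visitation measure.

One might try to resolve the ambiguity by deploying further policies. An *$R$-round learner* makes $R$ deployments in each environment. Each is chosen from all the data so far and yields $N$ pairs.

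**Theorem 3.2.** *Let $1\le R,N<\infty$ and $d=\lceil\log_2(16RN)\rceil$. Suppose that $C_{\mathcal H}\ge d$, $C_{\mathcal F}\ge HC_{\mathcal H}$ and $R\le HC_{\mathcal H}/(128d^2)$. With actions in $\mathbb R^d$, the minimax risk of $R$-round learners is*

$$\gtrsim\min\Big\{1,\frac{H^2C_{\mathcal H}}{nd}\Big\}.$$

*This holds for Gaussian policies and a fixed known reward, on instances where every policy in $\mathcal H_k$ has exactly the expert's value in environment $k$.*

In these instances, getting stuck costs a specialist no reward. Filtering its episodes by reward would therefore keep the harmful ones.

### 3.2 Score Matching on Rollouts Is Suboptimal

**Theorem 3.3.** *Let $J\ge1$, $n\ge H^2J$, $N\ge16n$ and $0<\zeta\le1/n$. There are two environments with fixed rewards, realizable Gaussian score classes with $|\mathcal H_k|\le2^J$, and a convex class $\mathcal F$ of dimension $J+1$, with the following properties.*

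1. *For every $(h_1,h_2)\in\mathcal H_1\times\mathcal H_2$, some $f\in\mathcal F$ agrees with each $h_k$ outside a set of states of $\mathbb P_k$-mass at most $\zeta$.*
2. *The procedure of Cheng et al. with equal weights returns $\widehat f$ with*

$$\frac1H\,\mathbb E\sum_{k=1}^2\big(V_k(\pi_k^*)-V_k(\pi_{\widehat f})\big)\gtrsim H\sqrt{J/n}.$$

The first property makes the approximation term of Cheng et al. negligible. The second matches the first term of (1.1). For $n\ge H^3J$ it exceeds the rate of the method below by a factor $\sqrt H$, up to logarithms.

**Remark 2.** The proof of Theorem B.9 in Cheng et al. bounds the total variation between the visitation measures of expert and specialist by their average per-state total variation. That step needs an additional factor $H$, as the second environment of this example shows. None of our results relies on that theorem.

### 3.3 An Optimal Objective: Square Roots of Minibatch Losses

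Fix the specialists $\widehat\pi_k$ and write $\widehat\varepsilon_k=\varepsilon_k(\widehat\pi_k)$. For each environment, collect $m$ independent blocks of states $B_{k,1},\dots,B_{k,m}$ of one of three kinds:

- **(a)** $H$ held-out demonstration states;
- **(b)** $H$ independent states from $\mathbb P_k^{\widehat\pi_k}$;
- **(c)** the states of one episode of $\widehat\pi_k$.

Kind (c) lies outside the data model of Section 2.3.

Write $\pi_f$ for the policy indexed by $f\in\mathcal F$. Let $g_{k,f}(s)\ge D(\widehat\pi_k(\cdot|s),\pi_f(\cdot|s))$ be any discrepancy that is fixed before the blocks are drawn. We train the generalist by

$$\widehat f_{\mathcal S}\in\arg\min_{f\in\mathcal F}\mathcal S\big((\widehat\Psi_k(f))_k\big),\qquad\widehat\Psi_k(f)=\frac1m\sum_{i=1}^m\psi\Big(\sum_{s\in B_{k,i}}g_{k,f}^2(s)\Big).\tag{3.2}$$

This loss treats widespread small disagreements like an $L^2$ norm and rare large ones like an $L^1$ norm. A few misleading states then cannot bias the fit on all the others.

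**Theorem 3.4.** *Let $\mathcal F$ be finite. With probability at least $1-\delta$, for all scalarizations $\mathcal S$,*

$$\mathcal S\big((\Delta_k(\pi_{\widehat f_{\mathcal S}}))_k\big)\lesssim\min_{f\in\mathcal F}\mathcal S\Big(\Big(\sqrt H\,\|g_{k,f}\|_k+\sqrt H\,\widehat\varepsilon_k+\omega_k+\frac{\log(2K|\mathcal F|/\delta)}m\Big)_k\Big),$$

*where $\omega_k=H^2\widehat\varepsilon_k^{\,2}$ for blocks of kind (b), and $\omega_k=0$ for kinds (a) and (c).*

Kinds (a) and (b) give the upper bound in Theorem 3.1. Under the same assumptions, kind (c) gives the rate $\sqrt{HC_{\mathcal H}/n}+C_{\mathcal F}/m$. Knowing which rollout states belong to the same episode can therefore be worth a factor $H$ in demonstrations.

For diffusion policies there is no need to compute Hellinger distances. Let $\widehat\pi_k=\pi_{\widehat h_k}$, let $X$ follow (2.1) with score $\widehat h_k$, and put

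$$g_{k,f}^2(s)=9\,\mathbb E\min\Big\{1,\int_0^{T-T_0}\|(f-\widehat h_k)(X_u,s,T-u)\|^2du\Big\}.\tag{3.3}$$

**Corollary 3.5 (Informal version of Corollary A.4).** *Under Assumptions 3.1–3.3 of Cheng et al., let $C_{\mathcal H}$ and $C_{\mathcal F}$ bound the log-covering numbers of the score classes. Train the specialists as they do, and run (3.2) over a net of $\mathcal F$ with (3.3) and blocks of kind (b). Then, for all scalarizations with $\mathcal S(1,\dots,1)=1$,*

$$\mathcal S\big((\Delta_k(\pi_{\widehat f_{\mathcal S}}))_k\big)=\widetilde{\mathcal O}\Big(\sqrt H\inf_{f\in\mathcal F}\mathcal S\big((L_k^{1/2}(f))_k\big)+\sqrt{\frac{HC_{\mathcal H}}n}+\frac{H^2C_{\mathcal H}}n+\frac{HC_{\mathcal F}}N\Big).$$

Whenever (1.1) is below one, it dominates the last three terms. The approximation term involves only the true scores.

For our estimator, this resolves the difficulty that Cheng et al. raise after their Theorem 3.5. The loss (3.3) is bounded, so Hellinger closeness suffices to pass from the expert's denoising paths to the specialist's. The result also addresses their Remark 2 on fast rates: the rate in $N$ can be made fast, while by Theorem 3.1 the rate in $n$ cannot.

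## 4 Related Works

Wegel et al. (2025) introduce the specialist–generalist formulation of semi-supervised multi-objective learning, and Cheng et al. (2026) give the upper bound (1.1). Wegel et al. also prove that unlabeled data need not help under the zero–one loss. Their obstruction is that Bayes classifiers do not reveal how to trade off conflicting tasks. In our instances the tasks are compatible, and the obstruction comes from the horizon.

Compounding errors for a single task were analyzed by Ross and Bagnell (2010). Our gates adapt the rarely observed initial states in the lower bound of Rajaraman et al. (2020). Foster, Block and Misra (2024) give Hellinger guarantees for behavior cloning, and show that an $n^{-1/2}$ rate is unavoidable for stochastic experts. The first term of (3.1) is the analogue of their bound in the presence of unlimited rollout pairs. Sheebaelhamd et al. (2026) study the pooling of demonstrations in multi-objective imitation, and Di et al. (2026) study distillation from several given teachers.

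The closest lower bound is due to Rohatgi et al. (2025). They show that per-step objectives amplify misspecification by a factor $H$, while trajectory-level estimators do not. Our problem is well specified, and the mismatch is produced by the learner's own first stage. Our bound holds for all learners in the data model, whatever they deploy, and identifies the threshold $C_{\mathcal F}\asymp HC_{\mathcal H}$.

Liu, Wei and Zimmert (2026) show that local distillation losses can be misled by the states of a poor rollout policy. They clip the cumulative loss along an episode and obtain a $1/m$ rate in squared Hellinger distance. Objective (3.2) shares this clipping. Its square root gives a $1/m$ rate in total variation, and it also applies to shuffled data.

## 5 Conclusion and Discussion

With independent rollout pairs, the demonstration cost of a generalist at constant accuracy is governed by $\min\{C_{\mathcal F},HC_{\mathcal H}\}$. Changing the second-stage loss attains this limit, and keeping episodes intact goes beyond it.

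The results have some limits. For whole episodes we prove only an upper bound. The lower bound $\sqrt{HC_{\mathcal H}/n}$ uses the supremum over rewards. For incompatible tasks, Theorem 3.4 is an oracle inequality and does not assert exact Pareto optimality. Finally, we do not treat optimization error or discretization of the sampler.

## Appendix A. Proofs

### A.1 Preliminaries

We use data processing and the standard bounds $D^2\le\mathrm{TV}$, $2D^2\le\mathrm{KL}$ and $D^2(P^{\otimes H},Q^{\otimes H})\le HD^2(P,Q)$. Since $q\le2p+2(\sqrt q-\sqrt p)^2$, every $\varphi$ with values in $[0,1]$ satisfies

$$\mathbb E_Q\varphi\le2\,\mathbb E_P\varphi+4D^2(P,Q).\tag{A.1}$$

We say that several laws *share mass* $c$ if they all dominate one measure of total mass at least $c$.

Part (i) of the next lemma is the Hellinger chain rule (Jayram, 2009; Foster, Han, Qian and Rakhlin, 2024). Part (ii) combines a stopping argument in the style of Kabanov et al. (1986) with a correlation-gap argument (Agrawal et al., 2010).

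**Lemma A.1.** *Let $\pi,\pi'$ be policies in one environment, and let $g(s)=D(\pi(\cdot|s),\pi'(\cdot|s))$. Let $Z$ be the sum of $g^2$ over an episode of $\pi$. Let $Z'$ be the sum of $g^2$ over $H$ independent states from $\mathbb P^\pi$. Then*

1. $D^2(\mathbb Q^\pi,\mathbb Q^{\pi'})\le8\,\mathbb EZ=8H\,\mathbb E_{\mathbb P^\pi}g^2$;
2. $\mathrm{TV}(\mathbb Q^\pi,\mathbb Q^{\pi'})\le42\min\{\mathbb E\psi(Z),\mathbb E\psi(Z')\}$.

*Proof.* Work under $\mathbb Q^\pi$, with the episode length $l$ revealed at the start. Let $Y_t=\prod_{u<t}\big(\pi'(a_u|s_u)/\pi(a_u|s_u)\big)^{1/2}$. Given the history up to $s_t$, the mean of $Y_{t+1}$ is $Y_t(1-g^2(s_t))$, and the mean of $Y_{t+1}^2$ is at most $Y_t^2$. Hence, for a stopping time $\tau\le l$ such that $Y_t\le c$ for all $t<\tau$,

$$\tfrac12\mathbb E(Y_\tau-1)^2\le1-\mathbb EY_\tau\le c\,\mathbb E\sum_{t<\tau}g^2(s_t).\tag{A.2}$$

For (i), stop when $Y_t>3$, or at time $l$. Since $y\le\frac34(y-1)^2$ for $y\ge3$,

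$$D^2=1-\mathbb EY_l\le1-\mathbb EY_\tau+\mathbb E\big[Y_\tau\mathbf 1\{Y_\tau>3\}\big]\le(3+4.5)\,\mathbb EZ.$$

For (ii), fix $\lambda\in(0,1)$. Stop when $|Y_t-1|>\lambda/2$, or when $\sum_{u\le t}g^2(s_u)>\lambda^2$, or at time $l$. Then (A.2) gives $\mathbb E(Y_\tau-1)^2\le3\,\mathbb E\min\{Z,\lambda^2\}$.

If $Y_l^2<1-\lambda$, then either $Z>\lambda^2$ or $|Y_\tau-1|>\lambda/2$. By Markov's inequality,

$$\mathrm{TV}=\mathbb E(1-Y_l^2)_+=\int_0^1\Pr(Y_l^2<1-\lambda)\,d\lambda\le13\int_0^1\mathbb E\min\{1,Z/\lambda^2\}\,d\lambda .$$

As $\int_0^1\min\{1,x/\lambda^2\}d\lambda\le2\psi(x)$, this is at most $26\,\mathbb E\psi(Z)$.

Now let $v=H\,\mathbb E_{\mathbb P^\pi}\min\{1,g^2/\lambda^2\}$. Then $\mathbb E\min\{1,Z/\lambda^2\}\le\min\{1,v\}$. Using $\min\{1,\sum_i x_i\}\ge1-\prod_i(1-\min\{1,x_i\})$ and independence,

$$\mathbb E\min\{1,Z'/\lambda^2\}\ge1-(1-v/H)^H\ge(1-e^{-1})\min\{1,v\}.$$

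So $Z$ can be replaced by $Z'$, with constant $26/(1-e^{-1})<42$. ∎

**Sites.** Our examples have finitely many *sites*, which are disjoint closed intervals of $[0,1]$. Whenever the process is at a site, the state is drawn afresh from a fixed smooth bump density inside it. A policy affects transitions only through its average action law at each site. Given the policy, its visitation measure is determined by the masses of the sites. Surplus environments stay at one site where all policies in the classes play $\mathcal N(0,I)$, so their data carry no information.

**Gaussian policies.** The classes consist of policies $\mathcal N(\mu(s),I)$ with $\mu$ constant on each site. The mean is zero wherever it is not specified. The joint density of states and actions is smooth, and the action density is at most $\exp(-\|a\|^2/(2+2\|\mu\|^2))$. The score is

$$f_\mu(x,s,t)=-x+e^{-t}\mu(s),$$

which has linear growth. In Theorem 3.1 we have $|\mu|\lesssim\sqrt{\log(nH)}$, which proves the claim on regularity in Remark 1.

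For such a score, (2.1) is a linear equation. Solving it, and expanding the square in $\ell$, gives

$$\pi_{f_\mu}(\cdot|s)=\mathcal N(\kappa\mu(s),I),\qquad\ell(a,s,f_\mu)=\mathbb E_t[e^{-2t}]\,\|\mu(s)-a\|^2+\text{const},\tag{A.3}$$

where $\kappa=e^{-T_0}-e^{T_0-2T}\in[\frac12,1]$.

### A.2 Proofs for Section 3.1

Each lower bound averages over a prior on instances, so we may fix the learner's internal randomness.

**Proposition A.2.** *Let $J,M\ge1$ and $\iota\in\{0,1\}$. If $\iota=1$, assume $M\le H$ and put $n'=n$. If $\iota=0$, assume $N<\infty$ and put $n'=n+N$. There are classes with $|\mathcal H_k|=2^J$ and $|\mathcal F|=2^{J(M+2)}$, a fixed reward, and a prior on instances satisfying Assumption 3.1, such that every two-stage learner has*

$$\frac1H\,\mathbb E\sum_{k=1}^2\big(V_k(\pi_k^*)-V_k(\widehat\pi)\big)\gtrsim\min\Big\{1,\frac{HJM}{n'}\Big\}.$$

*Proof.* Put

$$p=\min\Big\{\frac1{16JM},\frac H{80n'}\Big\},\qquad\zeta=\min\Big\{10^{-5},\frac1H,\frac1{16n}\Big\},$$

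and choose $\mu_0$ with $\Pr(\mathcal N(\mu_0,1)<0)=\zeta$.

**Step 1. The instances.** There are absorbing sites $\mathsf G$ and $\mathsf B$, *gates* $(k,j)$ for $k\in\{1,2\}$ and $j\le J$, and $J$ groups of $M$ *cells*. The reward is $-1$ on $\mathsf B$ and $0$ elsewhere. Draw the following independently and uniformly:

- for each gate, a key $b_{k,j}\in\{\pm1\}$ and a number $\beta_{k,j}\in[0,\frac12]$;
- for each cell $c$, an owner $\sigma_c\in\{1,2\}$ and weights $w_{1,c},w_{2,c}\in[\frac14,1]$.

Environment $k$ starts at each gate $(k,j)$ with probability $8p$, at each cell $c$ that it owns with probability $pw_{k,c}$, and otherwise at $\mathsf G$. Its transitions are as follows.

- At an owned cell, an action of sign $(-1)^{k-1}$ leads to $\mathsf G$. Any other action leads to $\mathsf B$.
- Cells that it does not own are absorbing.
- At gate $(k,j)$, an action of sign $b_{k,j}$ leads to $\mathsf G$. Any other action leads to $\mathsf B$ with probability $\beta_{k,j}$, to each non-owned cell $c$ of group $j$ with probability $\iota w_{k,c}/(8\gamma H)$, and otherwise to $\mathsf G$.

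These probabilities are valid because $9JMp\le1$ and $\iota M/(8\gamma H)\le\frac14$.

The class $\mathcal F$ allows means $\pm\mu_0$ at every gate and cell. The class $\mathcal H_k$ allows $\pm\mu_0$ at the gates $(k,j)$. It has mean $\mu_0$ at the other gates and $(-1)^{k-1}\mu_0$ at all cells. The expert $\pi_k^*\in\mathcal H_k$ follows the keys.

For any policy in environment $k$, let $\alpha_{k,j}$ be its probability of missing the key at gate $(k,j)$. Let $q_{k,c}$ be its probability of playing the sign $(-1)^k$ at cell $c$. Each gate $(k,j)$ has visitation mass $8p/H$. For a cell $c$ in group $j$,

$$\mathbb P_k^\pi(c)=\frac{pw_{k,c}}H\cdot\begin{cases}1,&\sigma_c=k,\\ \iota\,\alpha_{k,j},&\sigma_c\ne k,\end{cases}\qquad\mathbb P_k^\pi(\mathsf B)=\gamma p\Big(8\sum_j\alpha_{k,j}\beta_{k,j}+\sum_{c:\sigma_c=k}w_{k,c}q_{k,c}\Big).\tag{A.4}$$

The remaining mass is at $\mathsf G$. For the experts, every $\alpha_{k,j}$ and $q_{k,c}$ equals $\zeta$.

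Let $\pi^\circ\in\mathcal F$ follow all keys and the owner of each cell. In environment $k$ it differs from $\pi_k^*$ only at non-owned cells, whose $\mathbb P_k$-mass is at most $\zeta$. So Assumption 3.1 holds.

**Step 2. The demonstrations.** Fix a cell $c$ in group $j$. Call $\sigma_c$ and $(b_{k,j},\beta_{k,j},w_{k,c})_{k=1,2}$ the *local* parameters, and condition on all the others.

By (A.4), the local parameters affect $\mathbb P_k$ only at the gate $(k,j)$, at $c$, through their contribution to $\mathsf B$, and through the compensating mass at $\mathsf G$. The first three parts have total mass at most

$$8p/H+p/H+5\zeta p\le14p/H.$$

Delete these parts, and lower the mass at $\mathsf G$ until the total mass is $1-14p/H$. This is possible because $9JMp+14p/H\le1$. The result is a measure $\nu_k\le\mathbb P_k$ that does not depend on the local parameters.

For all values of the local parameters, the law of the demonstrations therefore dominates $\nu_1^{\otimes n}\otimes\nu_2^{\otimes n}$. This measure has mass at least $1-28np/H\ge\frac12$. On this common component, the local parameters keep their prior law.

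**Step 3. The rollouts.** Fix demonstrations from this component, and hence the deployed policies. With probability at least $\frac14$ over the two keys, both $\alpha_{1,j}$ and $\alpha_{2,j}$ are at least $\frac12$. Fix such keys and an environment $k$, and drop the subscripts.

Write the mass of $c$ as $pz/H$. Write the joint contribution of the gate and $c$ to $\mathsf B$ as $8\gamma p\alpha y$. The rollout law depends on the remaining local parameters only through $(z,y)$. By (A.4),

$$(z,y)=\begin{cases}\big(w,\ \beta+wq/(8\alpha)\big),&\sigma_c=k,\\ (\iota\alpha w,\ \beta),&\sigma_c\ne k,\end{cases}\qquad\text{where }0\le\frac{wq}{8\alpha}\le\frac14 .$$

Suppose $\iota=1$. For either owner, $(z,y)$ has density at least $\frac83$ on $[\frac14,\frac12]^2$. The two laws of $(z,y)$ thus share mass $\frac16$. Given the owner, these variables are independent across the two environments, so their joint laws share mass $\frac1{36}$. This argument applies to every $N\le\infty$.

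Suppose $\iota=0$. For either owner, $y$ has density $2$ on $[\frac14,\frac12]$, which gives shared mass $\frac14$ for the two environments together. Given $y$, the rollout law varies only by moving mass at most $p/H$ between $c$ and $\mathsf G$. So the laws of the $2N$ pairs share mass $1-2Np/H\ge\frac12$.

In both cases, the laws of all the data under $\sigma_c=1$ and $\sigma_c=2$ share mass $\frac12\cdot\frac14\cdot\frac1{36}=\frac1{288}$.

**Step 4. The loss.** The returned policy is used in both environments, so its error probabilities satisfy $\widehat q_{1,c}+\widehat q_{2,c}=1$. Step 3 gives $\mathbb E\,\widehat q_{\sigma_c,c}\ge\frac1{576}$ for every cell. By (A.4), with $\gamma\ge\frac12$ and $w_{k,c}\ge\frac14$,

$$\mathbb E\sum_k\big(\mathbb P_k^{\widehat\pi}(\mathsf B)-\mathbb P_k(\mathsf B)\big)\ge JMp\Big(\frac1{4608}-9\zeta\Big)\ge10^{-4}JMp .$$

Since $V_k(\pi)=-H\,\mathbb P_k^\pi(\mathsf B)$, the claim follows. ∎

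**Proposition A.3.** *For every $J\ge1$ there are classes $\mathcal H_k=\mathcal F$ of size $4^J$, and a prior on instances satisfying Assumption 3.1, such that every two-stage learner has $\mathbb E\Delta_1(\widehat\pi)\gtrsim\min\{1,\sqrt{HJ/n}\}$.*

*Proof.* Let $\epsilon=\frac1{16}\min\{1,\sqrt{HJ/n}\}$. Draw $\theta_j\in\{\pm\epsilon,\pm2\epsilon\}$ and $t_j\in[\frac1{16},\frac14]$ independently and uniformly.

Environment 1 starts at a uniformly chosen site $\mathsf X_j$, $j\le J$. It moves to an absorbing site $\mathsf U_j$ with probability $\frac12+t_j(\operatorname{sign}a-\theta_j)$, and otherwise to an absorbing site $\mathsf V_j$. The other environments are surplus.

All experts equal the Gaussian policy with $\mathbb E\operatorname{sign}a=\theta_j$ at $\mathsf X_j$. Its mean there is at most $4\epsilon$ in absolute value. The classes consist of these $4^J$ policies.

A policy with $\mathbb E\operatorname{sign}a=u_j$ at $\mathsf X_j$ gives $\mathsf U_j$ and $\mathsf V_j$ the masses $\frac\gamma J\big(\frac12\pm t_j(u_j-\theta_j)\big)$. Hence

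$$\Delta_1(\widehat\pi)\ge\frac1{32J}\sum_j|\widehat u_j-\theta_j|.$$

Fix $j$ and condition on the parameters with other indices. The law of the demonstrations does not depend on $t_j$, and it depends on $\theta_j$ only through the actions at $\mathsf X_j$. Replacing their mean by zero changes this law by at most $8n\epsilon^2/(HJ)\le\frac1{32}$ in KL divergence, and so by at most $\frac18$ in total variation. The four laws therefore share mass $\frac12$.

Fix demonstrations from the common component, and hence the deployed value $u=u_j$. By symmetry, suppose $u\le0$. Put $A=\epsilon-u$ and $A'=2\epsilon-u$, so that $A\le A'\le2A$.

The rollouts depend on $(\theta_j,t_j)$ only through $t_j(\theta_j-u)$. For both $\theta_j=\epsilon$ and $\theta_j=2\epsilon$, this variable has density at least $16/(3A')$ on $[A'/16,A'/8]$. Its two laws share mass $\frac13$. Each of the two values of $\theta_j$ has prior probability $\frac14$, so

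$$\mathbb E|\widehat u_j-\theta_j|\ge\tfrac12\cdot\tfrac14\cdot\tfrac13\,\epsilon .$$

Summing over $j$ proves the claim. ∎

**Proof of Theorem 3.1.** For the lower bound it suffices to obtain each term separately, truncated at one.

- The first term follows from Proposition A.3 with $J=\lfloor C_{\mathcal H}/2\rfloor$.
- The second follows from Proposition A.2 with $\iota=1$, $J=\lfloor C_{\mathcal H}/3\rfloor$ and $M=\min\{H,\lfloor C_{\mathcal F}/C_{\mathcal H}\rfloor\}$.
- For $N<\infty$, the third follows from Proposition A.2 with $\iota=0$, $J=1$ and $M=\lfloor C_{\mathcal F}/3\rfloor$.

In the last two cases, $\log|\mathcal F|\le3JM\le C_{\mathcal F}$.

For the upper bound, let $\widehat\pi_k$ maximize the likelihood over $\mathcal H_k$ on $n_1=\lceil n/2\rceil$ demonstrations. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $\pi$ has likelihood at least that of $\pi_k^*$ with probability at most $(1-\varepsilon_k^2(\pi))^{n_1}$. So with probability at least $1-\delta$,

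$$\max_k\widehat\varepsilon_k^{\,2}\le\frac{C_{\mathcal H}+\log(K/\delta)}{n_1}.$$

Now apply Theorem 3.4, which is proved in Appendix A.4, with $\mathcal S=\max$ and $g_{k,f}$ equal to the Hellinger distance. The comparator $\pi^\circ$ has $\|g_{k,f}\|_k\le\widehat\varepsilon_k+n^{-1/2}$. Use $\lfloor n/(2H)\rfloor$ blocks of kind (a), or $\lfloor N/H\rfloor$ blocks of kind (b). Integrating over $\delta$ bounds the risk by a constant times

$$\sqrt{\frac{HC_{\mathcal H}}n}+\frac{HC_{\mathcal F}}n\qquad\text{or}\qquad\sqrt{\frac{HC_{\mathcal H}}n}+\frac{H^2C_{\mathcal H}}n+\frac{HC_{\mathcal F}}N,$$

respectively. If no block is available, the corresponding bound exceeds one. If $N=\infty$, the learner can draw arbitrarily many blocks.

Use the first bound when $C_{\mathcal F}\le HC_{\mathcal H}$ or $N\le n$, and the second otherwise. This gives (3.1). ∎

**Proof of Theorem 3.2.** Use the construction of Proposition A.2 with $\iota=1$, $J=\lfloor C_{\mathcal H}/d\rfloor$, $M=H$, all $w_{k,c}=1$ and all $\beta_{k,j}=0$.

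Keys are now uniform in $\{\pm1\}^d$. An action at a gate is correct only if all its signs match the key, and gate means range over $\{\pm\mu_0\}^d$. Cells use only the first coordinate. Choose $\mu_0$ so that the expert errs at each site with probability at most $\zeta$.

Assumption 3.1 holds as before. Since $d\ge4$ and $H\ge2$,

$$\log|\mathcal H_k|\le C_{\mathcal H},\qquad\log|\mathcal F|=(2Jd+JH)\log2\le HC_{\mathcal H},\qquad JM\ge64Rd .$$

Gates never lead to $\mathsf B$, so all policies in $\mathcal H_k$ have the same value in environment $k$.

**Step 1. Hidden cells.** Generate every observed pair as the last pair of its own episode. Start an episode in environment $k$ by drawing a *label*. This is each gate $(k,j)$ with probability $8p$, each cell with probability $p$, and $\mathsf G$ otherwise. If the label is a non-owned cell, the episode starts at $\mathsf G$. In all other cases it starts at its label. Labels and episode lengths are independent of the parameters.

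Call a site *exposed* if it labels a demonstration episode of length one. This has probability at most $\frac1{10}$ for a gate and at most $\frac1{40}$ for a cell. Call a cell *hidden* if neither it nor either gate of its group is exposed. By Markov's inequality, with probability at least $\frac12$ there are at least $JM/2$ hidden cells.

Reveal to the learner the labels and lengths of the demonstrations. Also reveal all parameters except the unexposed keys and the owners of hidden cells.

**Step 2. An idealized experiment.** In the idealized experiment, every expert action leads to $\mathsf G$, and every rollout action at an unexposed gate counts as wrong. This experiment is independent of the unexposed keys.

The real experiment can be coupled to agree with it unless an expert errs or a rollout action matches an unexposed key. Each episode contains at most one action that matters, so this happens with probability at most $2n\zeta+2RN2^{-d}\le\frac14$.

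**Step 3. Counting outputs.** In the idealized experiment, the demonstrations are independent of the hidden owners. By (A.4), each hidden cell has rollout mass $p/H$ in both environments, whoever owns it. Hence all site masses other than those of $\mathsf G$ and $\mathsf B$ are determined by the revealed information and the deployed policy.

A batch of $N$ pairs can therefore be generated as follows. First draw the sites, with $\mathsf G$ and $\mathsf B$ merged. Then obtain the number of merged pairs that lie in $\mathsf B$, and place them by a uniform permutation. Finally draw the states and actions. Only this one count depends on the hidden owners.

Fix the revealed information and the auxiliary randomness. The output is then a function of $2R$ counts. It lies in a list of at most $(N+1)^{2R}\le2^{2Rd}$ policies, and this list is independent of the hidden owners.

Suppose there are $m_0\ge JM/2$ hidden cells. For each policy in the list, $\sum_{c\text{ hidden}}q_{\sigma_c,c}$ is a sum of $m_0$ independent variables in $[0,1]$ with mean $\frac12$. By Hoeffding's inequality, it is below $m_0/4$ with probability at most $e^{-m_0/8}\le e^{-4Rd}$. A union bound over the list leaves failure probability at most $\frac14$.

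Thus in the real experiment, with probability at least $\frac12\cdot\frac34-\frac14=\frac18$, we have $\sum_k\mathbb P_k^{\widehat\pi}(\mathsf B)\ge JMp/16$. The experts have $\sum_k\mathbb P_k(\mathsf B)\le\zeta JMp$. The expected normalized gap is therefore at least a constant times $JMp\asymp\min\{1,H^2C_{\mathcal H}/(nd)\}$. ∎

### A.3 Proof for Section 3.2

**Proof of Theorem 3.3.** Let $\epsilon=H\sqrt{J/n}\le1$, and choose $\mu_0$ with $\Pr(\mathcal N(\mu_0,1)<0)=\zeta$. The sites $\mathsf G,\mathsf B,\mathsf Z$ are absorbing. The reward is $-1$ on $\mathsf B$ and $0$ elsewhere.

Environment 1 starts at a site $\mathsf X$. It moves to $\mathsf G$ if $a\ge0$ and to $\mathsf B$ otherwise.

Environment 2 starts at each of $J$ gates with probability $H/(2n)$, and otherwise at $\mathsf G$. At gate $j$ it moves to $\mathsf G$ if $\operatorname{sign}a=b_j$, and to $\mathsf Z$ otherwise. The keys $b_j$ are independent uniform signs. Every policy has value zero in this environment.

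The class $\mathcal F$ consists of the scores $f_\mu$ indexed by $(\theta,v)\in[0,1]\times[-\mu_0,\mu_0]^J$, where

$$\mu(\mathsf X)=-\epsilon\theta,\qquad\mu(\mathsf Z)=\theta,\qquad\mu(\text{gate }j)=v_j .$$

This class is convex. Let $\mathcal H_1=\{(0,0)\}$ and $\mathcal H_2=\{1\}\times\{\pm\mu_0\}^J$, with experts $(0,0)$ and $(1,\mu_0b)$.

Given $h_2=(1,v)$, the function $(0,v)$ agrees with both specialists on their experts' states, except at $\mathsf Z$. Since $\mathbb P_2(\mathsf Z)\le\zeta$, the first property holds.

**Step 1. The specialist gets stuck.** Each gate has visitation mass $1/(2n)$, so it is absent from the demonstrations with probability at least $\frac12$. On that event its key is still uniform given the data.

The specialist's error probability, averaged over the gates, thus has mean at least $\frac14$. It is therefore at least $\frac18$ with probability at least $\frac17$. On this event, $\mathsf Z$ has rollout mass at least $HJ/(32n)=\epsilon^2/(32H)$.

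**Step 2. The counts.** Condition on this event. Let $N_{\mathsf Z}$ and $N_{\mathsf X}$ count the rollout pairs at the two sites. Given the specialists, they are independent binomials.

The mean of $N_{\mathsf Z}$ is at least one, and a binomial median is at least the integer part of the mean. So $N_{\mathsf Z}\ge N\epsilon^2/(64H)$ with probability at least $\frac12$. By Markov's inequality, $N_{\mathsf X}\le2N/H$ with probability at least $\frac12$. Together these give $\epsilon^2N_{\mathsf X}\le128N_{\mathsf Z}$.

**Step 3. The bias.** By (A.3), the second stage is a least-squares problem that separates in $\theta$ and $v$. Hence $\widehat\theta$ is the projection onto $[0,1]$ of

$$\frac{\sum_{i:s_i\in\mathsf Z}a_i-\epsilon\sum_{i:s_i\in\mathsf X}a_i}{N_{\mathsf Z}+\epsilon^2N_{\mathsf X}} .$$

Given counts as in Step 2, this ratio is Gaussian with mean at least $\kappa/129$. So $\widehat\theta\ge\kappa/129$ with overall probability at least $\frac1{56}$.

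The normalized gap in environment 1 equals $\gamma\Pr(0\le\mathcal N(0,1)\le\kappa\epsilon\widehat\theta)$, which is at least a constant times $\epsilon\widehat\theta\ge0$. Its expectation is thus at least a constant times $\epsilon$. Some fixed choice of keys attains this average. ∎

### A.4 Proofs for Section 3.3

**Proof of Theorem 3.4.** Let $\Psi_k(g)=\mathbb E\,\psi(\sum_{s\in B}g^2(s))$ for a block $B$ of the chosen kind. Let $\Psi_k^*(g)$ be the same expectation when the expert generates the block.

By Minkowski's inequality, $\Psi_k^*$ is monotone and subadditive in $g\ge0$. By Jensen's inequality, $\Psi_k^*(g)\le\sqrt H\|g\|_k$. So Lemma A.1(ii) and the triangle inequality for $D$ give

$$\Delta_k(\pi_f)\le42\big(\sqrt H\,\widehat\varepsilon_k+\Psi_k^*(g_{k,f})\big).\tag{A.5}$$

Let $\eta_k$ be the squared Hellinger distance between the two block laws. For kind (a) it is zero. By Lemma A.1(i), it is at most $8H^2\widehat\varepsilon_k^{\,2}$ for kind (b), and at most $\min\{1,8H\widehat\varepsilon_k^{\,2}\}\le3\sqrt H\,\widehat\varepsilon_k$ for kind (c). By (A.1), each of $\Psi_k$ and $\Psi_k^*$ is at most twice the other plus $4\eta_k$.

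The block losses lie in $[0,1]$. By the multiplicative Chernoff bound, with probability at least $1-\delta$ the following holds for all $k$ and $f$. Each of $\widehat\Psi_k(f)$ and $\Psi_k(g_{k,f})$ is at most twice the other plus $\mathcal O(\log(2K|\mathcal F|/\delta)/m)$.

Put $\rho_k=\sqrt H\,\widehat\varepsilon_k+\omega_k+\log(2K|\mathcal F|/\delta)/m$. On this event, (A.5) and the two comparisons give

$$\Delta_k(\pi_f)\lesssim\widehat\Psi_k(f)+\rho_k,\qquad\widehat\Psi_k(f)\lesssim\sqrt H\|g_{k,f}\|_k+\rho_k\qquad\text{for all }k,f .$$

Apply $\mathcal S$ to the first inequality at $\widehat f_{\mathcal S}$. Then use the minimality of $\widehat f_{\mathcal S}$, followed by the second inequality. ∎

**Corollary A.4.** *Suppose that the expert action laws have uniformly sub-Gaussian tails, and that $s_k^*$, $\widehat h_k$ and all $f\in\mathcal F$ have uniform linear growth in $x$. Let $N\ge H$. Let $\mathcal F_0\subset\mathcal F$ be a finite $1/N$-net in the supremum norm over $\|x\|_\infty\le C\sqrt{\log N}$, where $C$ is large enough in terms of these regularity constants. Define*

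$$\xi_k=\mathbb E_{s\sim\mathbb P_k}\big[D^2(P_{k,0},P_{k,T_0})+\mathrm{KL}(P_{k,T}\|\mathcal N(0,I))\big],\qquad u_k=TL_k(\widehat h_k)+\xi_k .$$

*Run (3.2) over $\mathcal F_0$ with (3.3) and $\lfloor N/H\rfloor$ blocks of kind (b). With probability at least $1-\delta$, for all scalarizations $\mathcal S$,*

$$\mathcal S\big((\Delta_k(\pi_{\widehat f_{\mathcal S}}))_k\big)\lesssim\sqrt{HT}\inf_{f\in\mathcal F}\mathcal S\big((L_k^{1/2}(f))_k\big)+\mathcal S\Big(\Big(\sqrt{Hu_k}+H^2u_k+\frac{H\big(T+\log(2K|\mathcal F_0|/\delta)\big)}N\Big)_k\Big).$$

*Proof.* Fix $k$ and $s$, and write $h=\widehat h_k$. Let $\mathbb W_f$ be the path law of (2.1). Let $A$ be the integral in (3.3), and let $G^2=\mathbb E_{\mathbb W_h}\min\{1,A\}$, so that $g_{k,f}=3G$.

We use Girsanov's theorem as in Chen et al. (2023). For two processes of the form (2.1) with drifts of linear growth, the KL divergence between the path laws is at most that between the initial laws plus the expected integrated squared difference of the scores. The expectation is taken under the first process.

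**Step 1. The discrepancy is valid.** Let $\mathbb W'$ use the score $f$ until the running integral in (3.3) reaches one, and $h$ afterwards. Then $\mathrm{KL}(\mathbb W_h\|\mathbb W')\le G^2$, so $D^2(\mathbb W_h,\mathbb W')\le G^2/2$.

The laws $\mathbb W'$ and $\mathbb W_f$ coincide on $\{A<1\}$. By (A.1),

$$D^2(\mathbb W',\mathbb W_f)\le\mathbb W'(A\ge1)\le2\,\mathbb W_h(A\ge1)+2G^2\le4G^2 .$$

Thus $D(\pi_h(\cdot|s),\pi_f(\cdot|s))\le D(\mathbb W_h,\mathbb W_f)\le3G$.

**Step 2. The discrepancy is small.** Let $\mathbb W_*$ be the exact reverse process, started from $P_{k,T}(\cdot|s)$. Its marginals are the laws $P_{k,t}(\cdot|s)$. Averaging over $s\sim\mathbb P_k$,

$$\mathbb E_s\,\mathrm{KL}(\mathbb W_*\|\mathbb W_h)\le u_k,\qquad\mathbb E_s\mathbb E_{\mathbb W_*}A\le2T\big(L_k(f)+L_k(h)\big).$$

The first bound, data processing and the triangle inequality give $\widehat\varepsilon_k^{\,2}\lesssim u_k$. Applying (A.1) to $\min\{1,A\}$ gives $\|g_{k,f}\|_k^2\lesssim TL_k(f)+u_k$.

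**Step 3. The net.** Let $f_0\in\mathcal F_0$ approximate $f\in\mathcal F$. Inside the box they differ by at most $1/N$. Outside it, linear growth and the sub-Gaussian tail of $x_t$ make their expected squared difference at most $N^{-2}$ for large $C$. Hence $L_k^{1/2}(f_0)\le L_k^{1/2}(f)+2/N$ for all $k$. Substituting these bounds into Theorem 3.4 completes the proof. ∎

Corollary 3.5 follows from two first-stage bounds of Cheng et al. (2026). Their Lemma 3.1 gives $L_k(\widehat h_k)=\widetilde{\mathcal O}(C_{\mathcal H}/n)$ with high probability for the denoising minimizer. The proof of their Lemma B.3 gives $\xi_k=\widetilde{\mathcal O}(\sqrt{T_0}+e^{-2T})$, which is $\widetilde{\mathcal O}(1/n)$ for $T\asymp\log n$ and $T_0\asymp n^{-2}$.
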